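\documentclass[12pt]{article}
\usepackage[textwidth=6.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times,enumerate,titlesec}
\titleformat{\section}[hang]{\centering\bfseries\large}{\thesection.}{0.4em}{}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\varepsilon}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{\Large Forecasting Arbitrary Events:\\ Universality of the Gaussian Partial Information Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The right way to combine forecasts depends on how the forecasters' evidence overlaps. The Gaussian partial information model makes this dependence explicit, but only for an event decided by a sum. This paper shows that the model, taken with several pools of information, is universal. The evidence consists of many independent particles, the event is an arbitrary function of them, and each forecaster privately sees a random subset. Every sequence of events has a subsequence whose limit is described by individually influential particles and by Gaussian pools. The information structure of each pool is an entrywise power of the overlap matrix. The revealed aggregator of this limit gives the best attainable accuracy exactly: one poll approaches it, and no conversation shorter than an explicit threshold improves on it. The result gives a complete ranking of groups of forecasters. It also shows that higher order intersections of the information sets are irrelevant unless some single particle is influential. When none is, the half-space is the most forecastable of all events.
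\end{abstract}

\section{INTRODUCTION AND OVERVIEW}

\subsection{The Problem of Arbitrary Events}

A group of forecasters usually knows more than any of its members, and forecast aggregation seeks to recover the difference. Satop\"a\"a, Pemantle, and Ungar (2016), henceforth SPU, studied this problem through the overlap among the forecasters' information. In their Gaussian model an event occurs when a sum of information particles is positive, and each forecaster sees part of the sum. The \emph{oracular} aggregator $p'$ uses everything that anyone has seen. The \emph{revealed} aggregator $p''$ uses only the reports, and has a closed form in terms of the pairwise overlaps.

Two questions determine how far this theory reaches. First, SPU single out the choice of a half-space as the substantive assumption of their model. Real events involve interactions: one fact may be good or bad news depending on another. Second, they ask for results on whether intersections of three or more information sets matter. Their Gaussian formula ignores such intersections, but this could be an accident of the half-space, or of asking each forecaster only one question.

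The main contribution of this paper is an answer to both questions for arbitrary events, when the forecasters may talk freely but are not told who has seen what. Any event separates into influential particles and aggregate \emph{cues}, where a cue of order $d$ adds up many weak interactions among $d$ particles. Each cue behaves as an independent copy of the SPU model, with every overlap raised to the power $d$. The best that the group can do is to disclose the influential particles and apply the SPU weights to each cue (Theorem~\ref{main}). Higher order intersections therefore enter only through the influential particles (Proposition~\ref{ranking}). When there are none, the original SPU model bounds the accuracy attainable on every event (Theorem~\ref{best}).

\subsection{Conversations and Forecast Assessment}

Suppose Forecaster $i$ holds data $V_i$, and write $V=(V_1,\dots,V_N)$. A \emph{conversation} is a finite binary tree. At each node a designated forecaster announces a bit, with a probability that may be any function of that forecaster's data. The leaf reached is the \emph{transcript} $\Pi$. Polls, Delphi rounds, and markets with finitely many prices and trades are all of this form. Multiplying the probabilities along a path gives
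\begin{align}
\P(\Pi=m\mid V)=\prod_{i=1}^N a_i(m,V_i). \label{product}
\end{align}
The \emph{cost} of the conversation is the mutual information $k=I(\Pi;V)$, in natural units. It is at most the largest number of bits spoken.

Forecasts are assessed with a proper loss $L$ taking values in $[0,1]$, such as the Brier score. The function $\ell(p)=\inf_q\{pL(q,1)+(1-p)L(q,0)\}$ is concave and $1$-Lipschitz on $\mathbb{R}$. The best forecast of an event $A$ from the transcript has expected loss
\[
\Loss(\Pi)=\E\,\ell\big(\P(A\mid\Pi)\big).
\]

\subsection{Organization of the Paper}

Section~\ref{prior} discusses earlier work. Section~\ref{model} describes the particle model and its Gaussian limits. Section~\ref{aggregation} states the main results, and Section~\ref{extremizing} applies them to extremizing. Section~\ref{discussion} discusses their limitations. All proofs are in Appendix~\ref{proofs}.

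\section{PRIOR WORK ON AGGREGATION AND UNIVERSALITY}\label{prior}

\subsection{Agreement and Additional Questions}

Bayesians can agree quickly (Aaronson, 2005), and agreement implies accuracy when their signals are substitutes (Kong and Schoenebeck, 2023; Frongillo et al., 2023). For two agents with general signals, Bedaywi et al.\ (2026) efficiently replace a $k$-bit conversation by one round of $2^{O(k)}$ bits. That result does not give a formula for the accuracy reached.

The closest work in the partial information framework is by Frongillo et al.\ (2025). They recover the oracle with $N$ questions when the target is a sum and the forecasters know who shares each of their signals. The present paper makes neither assumption.

\subsection{Communication Lower Bounds}

Estimating the inner product of two privately held vectors of $n$ signs to within $\sqrt n$ requires order $n$ bits. This is the Gap-Hamming theorem of Chakrabarti and Regev (2012); see Hadar et al.\ (2019) for an information-theoretic form and Sawettamalya and Yu (2026) for other sums. In multiterminal statistics, messages of zero rate essentially convey only marginal frequencies (Han and Amari, 1998).

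These results concern sums over the particles, and the two inequalities of Appendix~\ref{inequalities} belong to the same tradition. Lemma~\ref{bilinear} is an infinitesimal form of the inequality of Hadar et al. Lemma~\ref{linear} treats many dependent forecasters. It uses the cut-and-paste argument of Bar-Yossef et al.\ (2004) and a masking device in the spirit of Montanari (2008).

\subsection{Gaussian Approximation}

The normal limit of a cue goes back to de Jong (1990); see also Nourdin et al.\ (2010). The idea of decomposing a polynomial into such pieces is due to De and Servedio (2014), and De et al.\ (2018) applied it to parties who do not communicate. Proposition~\ref{compact} is a limiting version of their decomposition.

Mossel et al.\ (2010) proved that majority is the stablest function with small influences. For one forecaster, Theorem~\ref{best} reduces to a form of their theorem (see Mossel, 2010). Canonne et al.\ (2015) give an invariance principle for communication strategies with small influences. Here the strategies are unrestricted, their cost may be almost linear in the number of particles, and the optimal accuracy is computed.

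\section{THE PARTICLE MODEL AND ITS GAUSSIAN LIMITS}\label{model}

\subsection{Motivating Examples}

\begin{example}
Each of $n$ fair signs $Z_j$ is shown to one of two forecasters, chosen at random. If the event is $\{\sum_jZ_j>0\}$, two partial sums settle it. Suppose instead that it is $\{\sum_jZ_{2j-1}Z_{2j}>0\}$. Each forecaster can add up about a quarter of the products. The remaining half is a Gap-Hamming problem. The oracle knows the outcome in both cases, but in the second the group cannot cheaply find it out.
\end{example}

\begin{example}\label{three}
Each sign is shown to a set $S\subseteq\{1,2,3\}$ of forecasters with probability $\{1+\eta(-1)^{|S|}\}/8$, where $|\eta|<1$. For every $\eta$, each forecaster sees half of the signs and each pair shares a quarter. The group, however, sees a fraction $(7-\eta)/8$, which ranges from $3/4$ to $1$. The triple intersection thus matters greatly to the oracle. The question is whether it matters to the forecasters.
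\end{example}

\subsection{The Particle Model}

\begin{quote}
\textbf{The Particle Model.} The particles $Z_1,\dots,Z_n$ are independent fair signs. Independently of them, the \emph{audiences} $S_1,\dots,S_n\subseteq\{1,\dots,N\}$ are independent with a commonly known law $\mu$. Forecaster $i$ observes $V_i=(V_{i1},\dots,V_{in})$, where $V_{ij}=Z_j\one\{i\in S_j\}$. The event $A_n$ is any subset of $\{-1,1\}^n$.
\end{quote}
Throughout, $N$ and $\mu$ are fixed while $n\to\infty$, and
\begin{align}
\mu(\emptyset)>0,\qquad \mu(\{i\})>0\quad\text{for all } i. \label{private}
\end{align}
In words, some evidence escapes everyone, and everyone has some private evidence. The overlaps are otherwise arbitrary.

Following SPU, let $\delta_i=\P(i\in S_1)$, $\rho_{ii'}=\P(i,i'\in S_1)$, and $\delta'=1-\mu(\emptyset)$. The oracle sees $Y_j=Z_j\one\{S_j\neq\emptyset\}$. For $d\geq1$ define
\begin{align}
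\boldsymbol\Sigma_d=(\rho_{ii'}^{\,d})_{i,i'},\qquad
\boldsymbol\delta_d=(\delta_i^{\,d})_i,\qquad
w^{(d)}=\boldsymbol\Sigma_d^{-1}\boldsymbol\delta_d,\qquad
\delta''_d=\boldsymbol\delta_d^{\top}\boldsymbol\Sigma_d^{-1}\boldsymbol\delta_d. \label{invariants}
\end{align}
The matrix $\boldsymbol\Sigma_d$ is the overlap matrix of the audience $S_1\cap\dots\cap S_d$, and it is positive definite by (\ref{private}). The number $\delta_d''$ is the squared norm of the projection of the constant $1$ on the indicators $\one\{i\in S_1\cap\dots\cap S_d\}$. Hence $\delta_d''\leq(\delta')^d<1$.

Write $f_n(z)=\sum_J\hat f_n(J)z^J$ for the multilinear polynomial representing $\one_{A_n}$, where $z^J=\prod_{j\in J}z_j$. Superscripts $=d$ and $\leq d$ select the terms of those degrees. Put
\[
\Inf_d(A_n)=\max_j\sum_{J\ni j,\ |J|=d}\hat f_n(J)^2 .
\]
The events are \emph{diffuse} if $\Inf_d(A_n)\to0$ for every $d$. This holds if the chance that a given particle is decisive tends to zero uniformly. If $A_n$ is invariant under a transitive group of permutations, then $\Inf_d(A_n)\leq d/n$.

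\subsection{Cues}

Consider $h(z)=\sum t(j_1,\dots,j_d)z_{j_1}\cdots z_{j_d}$, where the array $t$ is symmetric and vanishes when two indices coincide. A \emph{slice} of $t$ fixes one index. A \emph{flattening} arranges $t$ as a matrix, with a nonempty proper subset of the indices labeling the rows and the rest labeling the columns. Let $\tau(h)$ be the largest among the squared Euclidean norms of the slices and the squared operator norms of the flattenings.

A \emph{cue of order $d$} is a sequence $h_n$ of such polynomials with $\E h_n(Z)^2\to1$ and $\tau(h_n)\to0$. For instance, the normalized sum of about $n/d$ disjoint products of $d$ particles is a cue with $\tau(h_n)=O(1/n)$. Cues $h^1,h^2,\dots$ are \emph{orthonormal} if $\E h_n^r(Z)h_n^{r'}(Z)\to0$ for $r\neq r'$.

\subsection{The Gaussian Model with Many Pools}

\begin{quote}
\textbf{The Limit Model.} There are \emph{leading particles} $Z_1,Z_2,\dots$, with audiences as above, and at most countably many independent \emph{pools} $r$, of orders $d_r$. Pool $r$ is a centered Gaussian vector $(X_0^r,X_1^r,\dots,X_N^r)$ with covariance
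\[
\begin{pmatrix}1&\boldsymbol\delta_{d_r}^{\top}\\ \boldsymbol\delta_{d_r}&\boldsymbol\Sigma_{d_r}\end{pmatrix}.
\]
Here $X_0^r$ is the total of the pool and $X_i^r$ is the part seen by Forecaster $i$. Given all these variables, the event occurs with probability $g(Z,X_0)$, where $g$ is measurable with values in $[0,1]$.
\end{quote}
The SPU model has one pool of order one and $g=\one\{X_0^1>0\}$. In general, suppose the forecasters report their views of the leading particles and one number per pool. The revealed aggregator of this poll is
\begin{align}
p''=\E\{g(Z,X_0)\mid Y,W\},\qquad\text{where}\qquad W^r=\sum_{i=1}^Nw_i^{(d_r)}X_i^r. \label{revealed}
\end{align}
Indeed, given the reports, the totals $X_0^r$ are independent normal variables with means $W^r$ and variances $1-\delta''_{d_r}$.

Let $h_n=(h_n^1,h_n^2,\dots)$ be orthonormal cues of orders $d_r$ that do not involve the first $j_n$ particles, for some $j_n\to\infty$. The events $A_n$ \emph{converge} to $g$ along these cues if, for every $d$ and every polynomial $\phi$ in finitely many variables,
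\begin{align}
\limsup_{n\to\infty}\big\|\{f_n(Z)-\phi(Z,h_n(Z))\}^{\leq d}\big\|_2\ \leq\ \|g(Z,X_0)-\phi(Z,X_0)\|_2. \label{converge}
\end{align}
This definition does not mention the forecasters. The next proposition shows that assuming convergence loses no generality.

\begin{proposition}\label{compact}
After the particles are relabeled, every sequence of events has a convergent subsequence. Any limit $g$ of diffuse events is a function of the pools alone.
\end{proposition}

\section{PROBABILITY AGGREGATION}\label{aggregation}

\subsection{Universality of the Revealed Aggregator}

\begin{theorem}\label{main}
Let $A_n$ converge to $g$ along cues $h^r$, and let $p''$ be given by (\ref{revealed}).
\begin{enumerate}[(i)]
\item If conversations $\Pi_n$ have costs $k_n$ with $k_n\tau(h_n^r)\to0$ for every $r$, then
\[
\liminf_{n\to\infty}\Loss(\Pi_n)\geq\E\,\ell(p'').
\]
\item For every $\ee>0$ there are one-round polls $\Pi_n$, with a number of bits that does not depend on $n$, such that $\limsup_n\Loss(\Pi_n)\leq\E\,\ell(p'')+\ee$.
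\end{enumerate}
\end{theorem}

Call $\E\,\ell(p'')$ the \emph{attainable loss}. Part (i) always covers conversations of bounded cost. When the cues have $\tau=O(1/n)$, it covers every cost $o(n)$.

This range cannot be enlarged in general. For the cue made of disjoint products, disclosing the particles in a fraction $\ee$ of the products costs $O(\ee n)$. It raises the explained variance from $\delta_d''$ to $\ee(\delta')^d+(1-\ee)\delta_d''$.

\subsection{Higher Order Intersections}

The law $\mu$ has $2^N-1$ free parameters. The following proposition identifies exactly which of its features affect the attainable loss.

\begin{proposition}\label{ranking}
\begin{enumerate}[(i)]
\item The attainable loss depends on the group only through $\delta'$ and $\delta_1'',\delta_2'',\dots$. For diffuse events it depends only on $\delta_1'',\delta_2'',\dots$, and hence only on the pairwise overlaps.
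\item One group does at least as well as another, for every convergent sequence of events and every loss, if and only if each of its numbers $\delta',\delta_1'',\delta_2'',\dots$ is at least as large. For diffuse events the same holds with $\delta'$ omitted.
\end{enumerate}
\end{proposition}

The two groups need not have the same size. In Example~\ref{three}, $\delta''_d=3/(2^d+2)$ for every $\eta$. On a diffuse event, therefore, the group that has seen almost everything does no better than the group that has seen barely three quarters.

\subsection{The Most Forecastable Event}

The next theorem gives one bound for all diffuse events. Its condition on the cost involves only the influences, so it also applies to conversations that are too long for Theorem~\ref{main}.

\begin{theorem}\label{best}
Let $A_n$ be diffuse, with $\P(A_n)\to1-\Phi(\kappa)$ for some $\kappa\in\mathbb{R}$. If the conversations $\Pi_n$ have costs with $k_n\Inf_d(A_n)\to0$ for every $d$, then
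\[
\liminf_{n\to\infty}\Loss(\Pi_n)\ \geq\ \E\,\ell\left(\Phi\left(\frac{W-\kappa}{\sqrt{1-\delta_1''}}\right)\right),\qquad W\sim\mathcal N(0,\delta_1'').
\]
The right side is the attainable loss of the half-space $\{n^{-1/2}\sum_jZ_j>\kappa\}$.
\end{theorem}

The right side is also the loss of the SPU revealed aggregator. For example, take any transitive event of probability $1/2$, however intricate. No conversation of $o(n)$ bits has a limiting Brier score below
\[
\frac14-\frac{\arcsin\delta_1''}{2\pi}.
\]

\section{PROBABILITY EXTREMIZING}\label{extremizing}

Assume symmetric information, so that $\delta_i=\delta$ and $\rho_{ii'}=\lambda\delta$ for $i\neq i'$. Then (\ref{invariants}) gives
\[
W^r=\gamma_{d_r}\cdot\frac1N\sum_{i=1}^NX_i^r,\qquad \delta_d''=\gamma_d\,\delta^d,\qquad\text{where}\qquad\gamma_d=\frac{N}{1+(N-1)\lambda^d}.
\]
For the event that a cue of order $d$ is positive, $p''$ is the symmetric SPU aggregator with $(\delta,\lambda)$ replaced by $(\delta^d,\lambda^d)$. It multiplies the average probit score by
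\[
\gamma_d\sqrt{\frac{1-\delta^d}{1-\gamma_d\delta^d}},
\]
which tends to $N$ as $d\to\infty$. SPU found that optimal aggregation moves from averaging to voting as the overlap falls. The same movement occurs within a fixed group as the evidence becomes more interactive, because two forecasters share an interaction only if they share all of its particles. The right amount of extremizing thus depends on the question as well as on the crowd.

The order also affects whom to consult. Thirty forecasters who independently see a tenth of the evidence have $\delta_1''\approx0.77$ and $\delta_2''\approx0.23$. One expert who sees three fifths has $\delta_1''=0.60$ and $\delta_2''=0.36$. The crowd is better on sums, and the expert is better on pairwise interactions.

\section{SUMMARY AND DISCUSSION}\label{discussion}

This paper derived the Gaussian partial information model as the limit of an arbitrary event in independent particles (Proposition~\ref{compact} and Theorem~\ref{main}). The limit determines when higher order intersections matter (Proposition~\ref{ranking}), and the half-space is its most favorable diffuse case (Theorem~\ref{best}).

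The results have several limitations. They are asymptotic, with $N$ fixed. The optimal poll asks about the cues, so its designer must know how the event depends on the evidence. The privacy of the audiences is essential: if they are public, the forecasters can evaluate the oracle's sum by counting each particle once.

Two questions remain open. One is whether condition (\ref{private}) can be removed. The other concerns conversations that are long compared with $1/\tau(h^r_n)$ for some cue but short compared with the reciprocal influences. Theorem~\ref{best} bounds their accuracy but does not determine it.

\appendix
\section{TECHNICAL DETAILS}\label{proofs}

The proof of Theorem~\ref{main} splits each cue into the SPU estimate and a residual. Lemma~\ref{invisible} then shows that a conversation can predict no product containing a residual. Constants $C$ never depend on $n$ or on the conversation. The Euclidean norm of an array is $\|t\|$.

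\subsection{Gaussian Limits of Cues}

Let $\mathcal O$ be the finite-dimensional space of functions $\xi=Z\zeta(S)$ of one particle and its audience, with inner product $\E\xi\xi'$. It contains $Z$, $Y$, and $V_i=Z\one\{i\in S\}$. Write $\xi_j$ for the value on particle $j$, and $h(\xi)=h(\xi_1,\dots,\xi_n)$. The $\xi_j$ are independent, bounded, and symmetric.

The \emph{Wick product} $h(\xi)\diamond h'(\xi')\diamond\cdots$ is the ordinary product with all terms that repeat a particle deleted. It extends multilinearly. For Gaussian variables, Wick products have their usual meaning (Janson, 1997, Chapter 3). In particular, for a multi-index $a$, the Wick power $X_0^{\diamond a}$ is the Hermite polynomial $\He_a(X_0)$, and $\E(X_0^{\diamond a}\mid W)=W^{\diamond a}$.

\begin{lemma}\label{clt}
Let $h^r$ be orthonormal cues. Any finitely many variables $h_n^r(\xi)$ converge, in law and in all mixed moments, to centered Gaussian variables. The limiting covariance of $h_n^r(\xi)$ and $h_n^{r'}(\xi')$ is $\one\{r=r'\}(\E\xi\xi')^{d_r}$. A Wick product of these variables differs by $o(1)$ in $L^2$ from the Gaussian Wick polynomial evaluated at them.
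\end{lemma}

\begin{proof}
Suppose that every summation index occurs in at least two of some arrays $t_1,t_2,\dots$. Applying Cauchy--Schwarz to one index at a time gives $\sum\prod_b|t_b|\leq\prod_b\|t_b\|$.

Expand the expectation of a product of Wick products, and group the terms by the partition that records which indices are equal. Partitions with a singleton contribute zero. So do those that join two indices of the same array or of the same Wick product.

If a block has at least three elements, fix its index $j$, apply the inequality above, and then sum over $j$. Two of the slices are handled by Cauchy--Schwarz, and the third is uniformly $o(1)$. Such partitions therefore contribute $o(1)$, even with absolute values. Only pairings remain. By the same estimate, the requirement that different pairs have different indices can be dropped.

Suppose that in a pairing some array $t$ is joined to at least two others, one of which is $t'$. The sum then has the form $\sum_{x,y,z}t'(x,z)t(x,y)t''(y,z)$. Here $x$ and $y$ are nonempty groups of indices, and $t''$ is the contraction of the remaining arrays, which has bounded norm. The sum is at most $\|t'\|\,\|t''\|$ times the operator norm of a flattening of $t$, and so is $o(1)$.

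The surviving terms match the factors in pairs, never within a Wick product, and each pair contributes its covariance. This is the Gaussian moment formula, which proves the first two claims. For the last, expand the squared $L^2$ distance. It converges to its Gaussian counterpart, which is zero.
\end{proof}

\subsection{Proof of Proposition \ref{compact}}

\emph{Leading particles.} Put $I_{j,n}=\sum_{J\ni j}2^{-|J|}\hat f_n(J)^2$, and label the particles so that this decreases in $j$. Since $\sum_jI_{j,n}\leq1$, we have $I_{j,n}\leq1/j$. Pass to a subsequence on which $I_{j,n}\to I_j$ for every $j$. Let $j_n\to\infty$ so slowly that $\sum_{j\leq j_n}|I_{j,n}-I_j|\to0$. Write
\[
f_n^{=d}=\sum_{J\subseteq\{1,\dots,j_n\}}z^Jf_{n,d,J},
\]
where $f_{n,d,J}$ is homogeneous and involves only the particles after $j_n$. Its slices tend to zero uniformly, because $I_{j,n}\leq 1/j_n$ for those particles. The terms with $J\not\subseteq\{1,\dots,b\}$ have total squared norm at most $2^d\sum_{j>b}I_j+o(1)$, which is small when $b$ is large.

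\emph{Cues.} Take limits along a nonprincipal ultrafilter on the subsequence. Consider $L^2$-bounded sequences of homogeneous multilinear polynomials of degree $d$ in the particles after $j_n$, with largest slice tending to zero. Modulo null sequences they form a Hilbert space $\mathcal H_d$, a closed subspace of the ultraproduct. On arrays, $\diamond$ is the tensor product followed by symmetrization and deletion of diagonals. It is therefore an associative and bounded bilinear map $\mathcal H_b\times\mathcal H_{d-b}\to\mathcal H_d$.

Let $\mathcal K_d$ be the orthogonal complement in $\mathcal H_d$ of all such products with $0<b<d$. By induction on $d$, the Wick products of elements of $\mathcal K_1,\dots,\mathcal K_d$ with total degree $d$ span a dense subspace of $\mathcal H_d$.

Every $h\in\mathcal K_d$ has $\tau(h_n)\to0$. Otherwise some flattening $M$ has top singular value $\sigma_n$ with a positive limit. Its unit singular vectors satisfy $u=Mv/\sigma_n$ and $v=M^{\top}u/\sigma_n$. Hence they are symmetric arrays that vanish on diagonals, and their slices are at most $1/\sigma_n$ times those of $h$ in norm. They define elements of $\mathcal H_b$ and $\mathcal H_{d-b}$ with $\langle h,u\diamond v\rangle=d!\lim\sigma_n>0$, a contradiction.

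Countably many elements of the spaces $\mathcal K_d$ suffice to approximate all the sequences $f_{n,d,J}$ with $J$ finite. Orthonormalize them within each $\mathcal K_d$ to obtain $h^1,h^2,\dots$. Only countably many limits are now involved, so they all hold along an ordinary subsequence. Along it, the $h^r$ are orthonormal cues. Moreover, each $f_n^{=d}$ can be approximated arbitrarily well, in $\limsup_n\|\cdot\|_2$, by fixed linear combinations of those polynomials
\[
e_{n,J,a}=Z^Jh_n(Z)^{\diamond a}
\]
that have degree $d$.

\emph{The limit.} Pass to a further subsequence on which $(f_n(Z),(Z_j)_j,(h_n^r(Z))_r)$ converges in law. In the limit, let $g$ be the conditional expectation of the first coordinate given the others. By Lemma~\ref{clt}, the inner products among the $e_{n,J,a}$ converge to those of the orthogonal basis $e_{J,a}=Z^J\He_a(X_0)$, and
\begin{align}
\E f_n(Z)e_{n,J,a}\to\E\,g\,e_{J,a}. \label{coefficients}
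\end{align}
For a polynomial $\phi=\sum c_{J,a}e_{J,a}$, define the multilinear polynomial
\begin{align}
\phi_n(z)=\sum c_{J,a}\,z^Jh_n(z)^{\diamond a}. \label{phin}
\end{align}
Then $\|\phi_n(Z)-\phi(Z,h_n(Z))\|_2\to0$. The sequence $(f_n-\phi_n)^{\leq d}$ lies in the closed span of the $e_{n,J,a}$ of degree at most $d$. Its inner products with them converge to those of $g-\phi$ with the $e_{J,a}$. Bessel's inequality now gives (\ref{converge}).

Conversely, (\ref{converge}) implies (\ref{coefficients}) on letting $\phi\to g$. For diffuse events and $J\neq\emptyset$, the left side of (\ref{coefficients}) tends to zero, because all monomials of $e_{n,J,a}$ contain a common particle. Hence $g$ depends on the pools alone. \qed

\subsection{Two Inequalities for Conversations}\label{inequalities}

\begin{lemma}\label{bilinear}
Let two forecasters hold independent vectors $x$ and $y$ of independent fair signs, and let $\Pi$ have cost $k$. Then for every matrix $M$,
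\[
\|\E(x^{\top}My\mid\Pi)\|_2^2\leq Ck\|M\|_{\rm op}^2 .
\]
\end{lemma}

\begin{proof}
Pad the vectors to a common length $b$, and realize them as the signs of independent standard Gaussian vectors $G$ and $G'$. Since $\E(G^{\top}MG'\mid x,y,\Pi)=(2/\pi)x^{\top}My$, it suffices to treat $G^{\top}MG'$. A contraction is a convex combination of orthogonal matrices. After rotating $G'$ we may therefore take $M=I$.

By (\ref{product}), $G$ and $G'$ are independent given $\Pi$. Let $B$ and $B'$ be their conditional covariance matrices. Applying $u\geq1+\log u$ to the eigenvalues of $BB'$ gives
\[
\operatorname{Var}(G^{\top}G'\mid\Pi)\geq\tr(BB')\geq b+\log\det B+\log\det B'.
\]
The Gaussian law maximizes entropy for a given covariance, so $\E(\log\det B+\log\det B')\geq-2k$. The unconditional variance is $b$. Hence the conditional mean has variance at most $2k$.
\end{proof}

Let $\mathcal R$ be the orthogonal complement of $V_1,\dots,V_N$ in $\mathcal O$. For $R\in\mathcal R$, the function $\E(R\mid V_i)$ is odd. It is therefore a multiple of $V_i$, and so is zero.

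\begin{lemma}\label{linear}
For $R\in\mathcal R$ there is $C=C(\mu,R)$ such that, for all constants $c_j$ and all conversations of cost $k$,
\[
\Big\|\E\Big(\sum_jc_jR_j\Bigm|\Pi\Big)\Big\|_2^2\leq Ck\max_jc_j^2 .
\]
\end{lemma}

\begin{proof}
Let $P$ be the law on $\mathcal V=\{-1,0,1\}^N$ of the $N$ views of one particle. Replacing $R$ by its conditional expectation given these views, regard it as a function on $\mathcal V$. The signed measure $\nu=RP$ annihilates every function of a single coordinate.

We may assume $|c_j|\leq1$. We may also assume that all factors in (\ref{product}) are positive: flip each spoken bit with a small probability, and let that probability tend to zero at the end. Note that (\ref{product}) defines a probability law on transcripts for every input in $\mathcal V^n$, including inputs of probability zero.

\emph{Step 1: masking.} Let $Q_i$ be uniform on $\{0,e_i,-e_i\}\subseteq\mathcal V$, where $e_i$ is the $i$th unit vector. By (\ref{private}) there is $s_0>0$ with $s_0\sum_iQ_i\leq P/2$. Fix $s\in[0,s_0]$. Independently for each particle $j$, with views $v$, set $T_j=*_i$ with probability $sQ_i(v)/P(v)$, and otherwise set $T_j=v$. Then $T_j=*_i$ has probability $s$, and $T_j=v$ has probability
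\[
P_s(v)=P(v)-s\sum_iQ_i(v)\geq P(v)/2.
\]
Given $T_j=*_i$, the views have law $Q_i$.

For any $T\in(\mathcal V\cup\{*_1,\dots,*_N\})^n$, let $\alpha(m\mid T)$ be the average of (\ref{product}) over independent draws from the $Q_i$ at the masked positions. This does not depend on $s$. Each $Q_i$ is a product measure, so $\alpha=\prod_i\alpha_i$, where $\alpha_i$ depends on an unmasked $T_j$ only through its $i$th coordinate. For any function $\Xi$,
\begin{align}
\frac{d}{ds}\E\,\Xi(T)=\sum_{j,i}\E\Big\{\Xi(*_i,T_{-j})-\sum_vQ_i(v)\,\Xi(v,T_{-j})\Big\}. \label{derivative}
\end{align}

\emph{Step 2: choice of $s$.} Given $T_{-j}$, define for $u,v\in\mathcal V$
\[
H_j(u,v)^2=\sum_m\Big(\sqrt{\alpha(m\mid u,T_{-j})}-\sqrt{\alpha(m\mid v,T_{-j})}\Big)^2,\qquad\Delta_j=\sum_{u,v\in\mathcal V}H_j(u,v)^2 .
\]
Since $H_j^2=2-2\sum_m\prod_i\sqrt{\alpha_i(u_i)\alpha_i(v_i)}$, this distance is unchanged when $u_i$ and $v_i$ are swapped. With $v^{(i)}=(v_1,\dots,v_i,0,\dots,0)$, it follows that
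\[
H_j(v^{(i)},0)=H_j(v^{(i-1)},v_ie_i)\leq H_j(v^{(i-1)},0)+H_j(0,v_ie_i).
\]
Hence $\Delta_j\leq C\sum_{i,\pm}H_j(0,\pm e_i)^2$.

Apply (\ref{derivative}) to the entropy of $\alpha(\cdot\mid T)$. Each summand is the average relative entropy of three laws from their mean. Relative entropy dominates squared Hellinger distance, so the summand is at least $\E H_j(0,\pm e_i)^2/6$ for either sign. The conditional entropy of $\Pi$ grows by at most $k$ as $s$ goes from $0$ to $s_0$. Thus $\Delta(s)=\sum_j\E\Delta_j$ satisfies $\int_0^{s_0}\Delta(s)\,ds\leq Ck$.

Next apply (\ref{derivative}) to each $\Delta_l$. This gives $-\Delta'(s)=\sum_{j\neq l}\E\Gamma_{jl}$, where
\begin{align}
\Gamma_{jl}=2\sum_{m,i}\ \sum_{u,u'\in\mathcal V}\Big\{\sqrt{\alpha(*_i,u)\alpha(*_i,u')}-\sum_vQ_i(v)\sqrt{\alpha(v,u)\alpha(v,u')}\Big\} \label{Gamma}
\end{align}
and only the arguments $(T_j,T_l)$ of $\alpha$ are displayed. Each term in braces is nonnegative by Cauchy--Schwarz. Therefore $\Delta$ is nonincreasing and $\Delta(s_0/2)\leq Ck$. By the mean value theorem we can fix $s\in[s_0/2,s_0]$ with
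\begin{align}
\sum_j\E\Delta_j+\sum_{j\neq l}\E\Gamma_{jl}\leq Ck. \label{budget}
\end{align}

\emph{Step 3: centering.} Put $\tilde R_j=\nu(T_j)/P_s(T_j)$ for unmasked $T_j$, and $\tilde R_j=0$ otherwise. These variables are bounded, independent, and centered, and $\E(\tilde R_j\mid V,\Pi)=R_j$. Define
\[
\theta_j=\frac{\min_{v\in\mathcal V}\alpha(\Pi\mid v,T_{-j})}{\alpha(\Pi\mid T)}\in(0,1].
\]
The numerator does not depend on $T_j$, and $\nu$ has total mass zero. Hence $\E(\tilde R_j\theta_j\mid T_{-j},\Pi)=0$. The quantity to be bounded is consequently at most
\begin{align}
\E\Big\{\sum_jc_j\tilde R_j(1-\theta_j)\Big\}^2=\sum_jc_j^2\,\E\tilde R_j^2(1-\theta_j)^2+\sum_{j\neq l}c_jc_l\,\E\tilde R_j\theta_j\tilde R_l\theta_l . \label{expand}
\end{align}
For $0<y\leq x$ we have $(x-y)^2/x\leq4(\sqrt x-\sqrt y)^2$, so $\E\{(1-\theta_j)^2\mid T\}\leq4\Delta_j$. By (\ref{budget}) and (\ref{expand}), it remains to show that
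\begin{align}
\big|\E(\tilde R_j\theta_j\tilde R_l\theta_l\mid T_{-\{j,l\}})\big|\leq C\,\Gamma_{jl}. \label{pair}
\end{align}

\emph{Step 4: two particles.} For fixed $m$ and $T_{-\{j,l\}}$, each $\alpha_i$ is a positive $3\times3$ matrix indexed by Forecaster $i$'s views of $j$ and $l$. The expectation in (\ref{pair}) equals
\begin{align}
\sum_m\sum_{v,u}\nu(v)\nu(u)\prod_i\beta_i(v_i,u_i),\qquad\beta_i(x,y)=\frac{\min_{x'}\alpha_i(x',y)\ \min_{y'}\alpha_i(x,y')}{\alpha_i(x,y)}. \label{beta}
\end{align}
If $\alpha_i$ has rank one, then $\beta_i$ is constant. To quantify this, write $\sqrt{\alpha_i(\cdot,y)}=q_y\psi_y$ with $\psi_y$ a unit vector. Put
\[
\omega_i=\max_{y,y'}q_yq_{y'}\|\psi_y-\psi_{y'}\|^2,
\]
and let $y_*$ minimize $q_y$. Then $q_{y_*}\|\psi_y-\psi_{y'}\|\leq\sqrt{\omega_i}$ for all $y,y'$. It follows that $\min_{y'}q_{y'}\psi_{y'}(x)$ is within $\sqrt{\omega_i}$ of $q_{y_*}\psi_y(x)$.

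Multiply both numbers by $\min_{x'}\psi_y(x')/\psi_y(x)\leq1$. This shows that $\sqrt{\beta_i(x,y)}$ is within $\sqrt{\omega_i}$ of $q_{y_*}\min_{x'}\psi_y(x')$. It is therefore within $2\sqrt{\omega_i}$ of the constant $q_{y_*}\min_{x'}\psi_{y_*}(x')$. Writing $\beta_i=b_i(1-\epsilon_i)$ with $b_i=\max\beta_i$, we obtain
\[
0\leq\epsilon_i\leq1,\qquad b_i\epsilon_i^2\leq4(\sqrt{b_i}-\sqrt{\beta_i})^2\leq64\,\omega_i .
\]

Now $\prod_i(1-\epsilon_i)$ differs from $1-\sum_i\epsilon_i$ by at most $N\sum_i\epsilon_i^2$. Each term of $1-\sum_i\epsilon_i$ involves at most one forecaster, so it is annihilated by $\nu$. The absolute value of the sum in (\ref{beta}) is thus at most
\[
C\sum_{m,i}\omega_i\prod_{i'\neq i}b_{i'}.
\]
Finally, $b_{i'}\leq\max_y\alpha_{i'}(0,y)$. For each $m$ and $i$ in (\ref{Gamma}), let $u_{i'}=u'_{i'}$ attain this maximum for all $i'\neq i$, and let $u_i,u_i'$ attain $\omega_i$. The term in braces is then at least $\frac16\omega_i\prod_{i'\neq i}b_{i'}$. This proves (\ref{pair}).
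\end{proof}

\subsection{Polynomials That a Conversation Cannot Predict}

Let $\chi^i=Z\one\{S=\{i\}\}/\mu(\{i\})$, so that $\E\chi^iV_{i'}=\one\{i=i'\}$. Then
\[
\mathcal O=\operatorname{span}\{\chi^1,\dots,\chi^N\}\oplus\mathcal R.
\]

\begin{lemma}\label{invisible}
Fix $\xi^1,\dots,\xi^D\in\mathcal O$. For an array with $\|t\|\leq1$, not necessarily symmetric, let
\[
F=\sum_{j_1,\dots,j_D\ \mathrm{distinct}}t(j_1,\dots,j_D)\,\xi^1_{j_1}\cdots\xi^D_{j_D}.
\]
Suppose that one of the following holds.
\begin{enumerate}[(a)]
\item $\xi^1\in\mathcal R$, and $\|t(j,\cdot)\|^2\leq\tau$ for all $j$.
\item $\xi^1=\chi^i$ and $\xi^2=\chi^{i'}$ with $i\neq i'$, and every flattening of $t$ that separates the first two indices has squared operator norm at most $\tau$.
\end{enumerate}
Then $\|\E(F\mid\Pi)\|_2^2\leq C\sqrt{k\tau}$ for every conversation of cost $k$.
\end{lemma}

\begin{proof}
Color the particles independently and uniformly with $D$ colors. Let $F'$ keep the terms in which $j_b$ has color $b$ for every $b$. Then $F$ is $D^D$ times the average of $F'$ over colorings, so it suffices to treat $F'$ for a fixed coloring.

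Below we condition on some of the signs and audiences. This can only increase the norm of the conditional expectation. It preserves (\ref{product}), and by the chain rule the conditional costs average to at most $k$.

Write $|M|_4^4=\tr(MM^{\top}MM^{\top})$. For fixed matrices $M_j$,
\begin{align}
\E\Big|\sum_j\xi_jM_j\Big|_4^4\leq C\Big\|\sum_jM_jM_j^{\top}\Big\|^2+C\Big\|\sum_jM_j^{\top}M_j\Big\|^2. \label{khintchine}
\end{align}
This is the fourth-moment case of the inequality of Lust-Piquard (1986). It follows by expanding the trace and using $|\tr(M_jM_l^{\top}M_jM_l^{\top})|\leq\|M_jM_l^{\top}\|^2$. The two squared norms on the right are $|\cdot|_4^4$ of the block row and of the block column formed from the $M_j$. The inequality can therefore be iterated, one color at a time.

In case (a), condition on all particles not of color $1$. Then $F'=\sum_jc_j\xi^1_j$, and the iteration gives
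\[
\sum_j\E c_j^4\leq C\sum_j\|t(j,\cdot)\|^4\leq C\tau.
\]
Fix $\Lambda>0$ and apply Lemma~\ref{linear} to the terms with $|c_j|\leq\Lambda$. The sum of the other terms has conditional second moment at most $C\sum_jc_j^4/\Lambda^2$. Averaging gives
\begin{align}
\|\E(F'\mid\Pi)\|_2^2\leq C(k\Lambda^2+\tau/\Lambda^2). \label{clip}
\end{align}

In case (b), $F'=\sum_{j,l}M_{jl}\chi^i_j\chi^{i'}_l$, where $M$ depends on the colors $3,\dots,D$. The iteration bounds $\E|M|_4^4$ by a constant times the largest value of $|\cdot|_4^4$ among the flattenings in (b). Hence $\E|M|_4^4\leq C\tau\|t\|^2\leq C\tau$.

Let $x$ be the signs of color $1$ with audience $\{i\}$, and $y$ the signs of color $2$ with audience $\{i'\}$. Condition on all audiences and on all other signs. Then $F'$ is a constant times $x^{\top}M'y$ for a submatrix $M'$ of $M$. Apply Lemma~\ref{bilinear} to the part of $M'$ with singular values at most $\Lambda$. The other part has conditional second moment at most $|M|_4^4/\Lambda^2$, so (\ref{clip}) holds again. Optimizing over $\Lambda$ completes both cases.
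\end{proof}

\subsection{Proof of Theorem \ref{main}}

Fix $\ee>0$ and a polynomial $\phi=\sum c_{J,a}e_{J,a}$ with $\|g-\phi\|_2\leq\ee$. Define $\phi_n$ by (\ref{phin}). Substituting $\xi\in\mathcal O$ for $Z$ in a multilinear polynomial keeps its homogeneous parts orthogonal, and multiplies the norm of the part of degree $d$ by $(\E\xi^2)^{d/2}$. Hence (\ref{converge}) implies
\begin{align}
\limsup_n\|f_n(\xi)-\phi_n(\xi)\|_2\leq\ee\qquad\text{whenever }\E\xi^2<1. \label{substitute}
\end{align}
Conditioning on $V$ substitutes $Y$ for $Z$, and $\E Y^2=\delta'<1$. Therefore $\P(A_n\mid\Pi_n)$ is within $\ee+o(1)$ of $\E\{\phi_n(Z)\mid\Pi_n\}$ in $L^2$.

For a cue $h^r$ of order $d$, define its estimate and residual by
\[
W_n^r=\sum_iw_i^{(d)}h_n^r(V_i),\qquad U_n^r=h_n^r(Z)-W_n^r .
\]
The array of $h_n^r$ defines a linear map sending $\xi^1\otimes\dots\otimes\xi^d$ to the form $F$ of Lemma~\ref{invisible}. Under this map, $U_n^r$ is the image of
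\[
u=Z^{\otimes d}-\sum_iw_i^{(d)}V_i^{\otimes d}\in\mathcal O^{\otimes d}.
\]
Expand $u$ in the product basis built from $\chi^1,\dots,\chi^N$ and a basis of $\mathcal R$. By (\ref{invariants}), the coefficient of $(\chi^i)^{\otimes d}$ is
\[
\langle u,V_i^{\otimes d}\rangle=\delta_i^{\,d}-(\boldsymbol\Sigma_dw^{(d)})_i=0.
\]
Every remaining basis element has either a factor in $\mathcal R$ or two factors $\chi^i,\chi^{i'}$ with $i\neq i'$.

Now expand $\phi_n(Z)=\sum c_{J,a}Z^J(W_n+U_n)^{\diamond a}$. After reordering indices, a term containing some $U_n^r$ is a fixed linear combination of forms of type (a) or (b) in Lemma~\ref{invisible}. The array of each such form is the tensor product of the array of $h_n^r$ with an array of bounded norm. The relevant slices and flattenings thus have squared norms at most $C\tau(h_n^r)$. Since $k_n\tau(h_n^r)\to0$, the conditional expectation of every such term tends to zero in $L^2$.

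What remains is $\sum c_{J,a}Z^JW_n^{\diamond a}$, whose conditional expectation given $V$ is $\sum c_{J,a}Y^JW_n^{\diamond a}$. By Lemma~\ref{clt}, this equals $\psi(Y,W_n)+o(1)$ in $L^2$, where $\psi$ is the polynomial
\[
\psi(Y,W)=\sum c_{J,a}Y^JW^{\diamond a}=\E\{\phi(Z,X_0)\mid Y,W\}.
\]
Altogether,
\begin{align}
\limsup_n\big\|\P(A_n\mid\Pi_n)-\E\{\psi(Y,W_n)\mid\Pi_n\}\big\|_2\leq\ee. \label{key}
\end{align}
Moreover, $\psi(Y,W_n)\to\psi(Y,W)$ in law and in moments, and $\|\psi(Y,W)-p''\|_2\leq\ee$. Because $\ell$ is concave and $1$-Lipschitz, Jensen's inequality gives
\[
\liminf_n\Loss(\Pi_n)\geq\E\,\ell(\psi(Y,W))-\ee\geq\E\,\ell(p'')-2\ee .
\]
This proves (i).

For (ii), let Forecaster $i$ report $V_{ij}$ and $h_n^r(V_i)$ for the finitely many $j$ and $r$ that occur in $\phi$, rounding the latter to a fixed finite grid. The cost is bounded, so (\ref{key}) applies. If the grid is fine and wide enough, then $\psi(Y,W_n)$ is eventually within $\ee$ in $L^2$ of a function of $\Pi_n$, and hence of its own conditional expectation. Thus $\limsup_n\Loss(\Pi_n)\leq\E\,\ell(p'')+3\ee$, and $\ee$ was arbitrary. \qed

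\subsection{Proof of Proposition \ref{ranking}}

The joint law of $(Z,X_0,Y,W)$ depends only on $\delta'$ and the $\delta_d''$. For diffuse events $Y$ is irrelevant by Proposition~\ref{compact}. This proves (i).

Lowering $\delta'$ amounts to erasing more leading particles. Lowering the variance of $W^r$ amounts to adding independent Gaussian noise to it and rescaling. By Jensen's inequality, neither operation can reduce the loss. This proves sufficiency in (ii).

For necessity, take a cue of order $d$ made of disjoint products of the particles after $j_n=o(n)$. The events $\{h_n>0\}$ are diffuse, and by Lemma~\ref{clt} they converge to $g=\one\{X_0^1>0\}$. Their attainable Brier score is $1/4-\arcsin(\delta_d'')/(2\pi)$. The event $\{Z_1=1\}$ has attainable Brier score $(1-\delta')/4$. Each score is strictly decreasing in its parameter. \qed

\subsection{Proof of Theorem \ref{best}}

By Proposition~\ref{compact}, it suffices to treat a convergent sequence, whose limit $g$ depends on the pools alone. Its mean is $1-\Phi(\kappa)$.

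Let $\xi=\sum_iw_i^{(1)}V_i$, so that $\E\xi^2=\delta_1''$ and $R=Z-\xi\in\mathcal R$. Substitute $Z=\xi+R$ in $f_n^{=d}$. Every term other than $f_n^{=d}(\xi)$ is of type (a) in Lemma~\ref{invisible}, with $\tau\leq\Inf_d(A_n)$. The degrees above $d$ contribute at most $(\delta')^{d/2}$ in $L^2$ to each of $\P(A_n\mid\Pi_n)$ and $f_n(\xi)$. Hence
\[
\big\|\P(A_n\mid\Pi_n)-\E\{f_n(\xi)\mid\Pi_n\}\big\|_2\to0,
\]
and Jensen's inequality gives $\Loss(\Pi_n)\geq\E\,\ell(f_n(\xi))-o(1)$.

By Lemma~\ref{clt}, the variables $h_n^r(\xi)$ converge to independent Gaussian variables with variances $(\delta_1'')^{d_r}$. Together with (\ref{substitute}), this shows that $\E\,\ell(f_n(\xi))$ tends to the loss of the aggregator (\ref{revealed}) when $W^r$ has variance $(\delta_1'')^{d_r}$ and $X_0^r-W^r$ is independent of it. Raising all these variances to $\delta_1''$ cannot increase the loss. Therefore
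\[
\liminf_n\Loss(\Pi_n)\geq\E\,\ell(q),\qquad q=\E\{g(X)\mid X'\},
\]
where $X$ and $X'$ are standard Gaussian sequences with coordinatewise correlation $\sqrt{\delta_1''}$.

The theorem of Borell (1985), in the functional form of Mossel and Neeman (2015), applies to $[0,1]$-valued functions $g$ and $b$. It states that $\E g(X)b(X')$ is at most its value for the indicators of nested half-spaces with the same means. It extends to countably many coordinates by martingale convergence. Let $q_*$ be the forecast $q$ obtained when $g$ is replaced by $\one\{X^1>\kappa\}$. For every $c$,
\[
\E(q-c)_+=\max_{0\leq b\leq1}\E\{(g(X)-c)\,b(X')\}\leq\E(q_*-c)_+ .
\]
The means of $q$ and $q_*$ agree, so $q_*$ dominates $q$ in the convex order and $\E\,\ell(q)\geq\E\,\ell(q_*)$. This is the stated bound.

Finally, the half-space events converge to $\one\{X_0^1>\kappa\}$ along the normalized sum of the particles after $j_n=o(n)$. By Theorem~\ref{main}, their attainable loss is $\E\,\ell(q_*)$. \qed

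\section*{REFERENCES}
\begingroup\small\parindent=0pt\parskip=4pt

Aaronson, S. (2005). The complexity of agreement. \emph{Proceedings of STOC}, 634--643.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences}, 68, 702--732.

Bedaywi, M., Emmons, S., Haghtalab, N., and Russell, S. (2026). Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327.

Borell, C. (1985). Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 70, 1--13.

Canonne, C. L., Guruswami, V., Meka, R., and Sudan, M. (2015). Communication with imperfectly shared randomness. \emph{Proceedings of ITCS}. arXiv:1411.3603.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM Journal on Computing}, 41, 1299--1317.

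De, A., Mossel, E., and Neeman, J. (2018). Non interactive simulation of correlated distributions is decidable. \emph{Proceedings of SODA}.

De, A. and Servedio, R. A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. \emph{Proceedings of STOC}.

de Jong, P. (1990). A central limit theorem for generalized multilinear forms. \emph{Journal of Multivariate Analysis}, 34, 275--289.

Frongillo, R., Monroe, M., Neyman, E., and Waggoner, B. (2025). Robust forecast aggregation via additional queries. arXiv:2512.05271.

Frongillo, R., Neyman, E., and Waggoner, B. (2023). Agreement implies accuracy for substitutable signals. \emph{Proceedings of EC}.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. \emph{Proceedings of STOC}. arXiv:1901.09100.

Han, T. S. and Amari, S. (1998). Statistical inference under multiterminal data compression. \emph{IEEE Transactions on Information Theory}, 44, 2300--2324.

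Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Kong, Y. and Schoenebeck, G. (2023). False consensus, information theory, and prediction markets. \emph{Proceedings of ITCS}. arXiv:2206.02993.

Lust-Piquard, F. (1986). In\'egalit\'es de Khintchine dans $C_p$ $(1<p<\infty)$. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 303, 289--292.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19, 385--403.

Mossel, E. (2010). Gaussian bounds for noise correlation of functions. \emph{Geometric and Functional Analysis}, 19, 1713--1756.

Mossel, E. and Neeman, J. (2015). Robust optimality of Gaussian noise stability. \emph{Journal of the European Mathematical Society}, 17, 433--482.

Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics}, 171, 295--341.

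Nourdin, I., Peccati, G., and Reinert, G. (2010). Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. \emph{Annals of Probability}, 38, 1947--1985.

Satop\"a\"a, V. A., Pemantle, R., and Ungar, L. H. (2016). Modeling probability forecasts via information diversity. \emph{Journal of the American Statistical Association}, 111, 1623--1633. arXiv:1406.2148.

\endgroup
\end{document}
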